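# No Algorithm Computes the Capacity of Degraded, Reversely Degraded, Semi-Deterministic or Orthogonal Multiple-Access Relay Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—With one source, the capacity of a relay channel is known when the channel is degraded, reversely degraded or semi-deterministic, or has orthogonal components. We show that a second source with an independent message makes all four problems algorithmically unsolvable. There is a small absolute constant $c>0$ such that no algorithm, given a deterministic two-source multiple-access relay channel (MARC) with arbitrary finite alphabets, finds its sum capacity to within relative error $c$. This holds (i) when the relay and the destination receive the same symbol, so that the channel lies in the first three classes at once, and (ii) when the channel has orthogonal components. Consequently, none of the four classes has a single-letter capacity region with computably bounded auxiliary alphabets.

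## I. INTRODUCTION

The relay channel goes back to van der Meulen [1]. Its capacity was found by Cover and El Gamal in the degraded and reversely degraded cases [2], by El Gamal and Aref in the semi-deterministic case [3], and by El Gamal and Zahedi for orthogonal components [4]. The multiple-access channel is also solved, even with a common message [5]. The MARC [6], [7] combines the two models. Sankar, Mandayam and Poor found the sum capacity of a subclass of degraded Gaussian MARCs [8]. Osmani-Bojd, Sahebalam and Hodtani [9] proposed a partial decode-and-forward region and stated capacity regions for two-source versions of all four classes.

Undecidability is known for network coding [10], [11]. Wydaeghe [12] recently constructed Gaussian networks with noncomputable capacity and determined the order of the best computable approximation as the number of nodes grows. As reported in [12, Sec. 1], Peng ruled out approximation to within one bit for the general relay channel, and a deterministic interference channel can have a noncomputable sum capacity.

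### A. Our Motivation and Work

The question behind [9] is whether the solved relay channels remain solvable with two sources. The negative results above do not decide it, because each of the four classes has a capacity formula once either a source or the relay is removed.

We answer the question in the negative for finite alphabets and independent messages. Our main case is a deterministic channel with $Y_R=Y_D$. This is a deterministic multiple-access channel whose receiver may adjust a setting according to its past observations. It has no noise, no side information, no second decoder and no feedback to the sources. Even so, no algorithm approximates the sum capacity of all such channels to within a certain fixed relative error. We know of no earlier relative-error statement of this kind for memoryless networks with a fixed number of nodes.

The construction works as follows. The relay observes sums of source symbols over prime fields. To reach the full rate, it must predict such sums later. We prove that a sum in one characteristic cannot be traded for a sum in another without losing rate. The characteristic is therefore a label that the relay must report truthfully. A good code carries labels between channel uses along permutations, and the channel can test relations among these permutations.

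The undecidable problem that we encode is due to Bowen, Chapman and Vidick [13], who strengthen $\mathrm{MIP}^*=\mathrm{RE}$ [14]. It was applied to quantum capacity in [15]. Decoding sums goes back to Körner and Marton [16], and conflicting characteristics were used in [17]. Our main technical tool, Lemma 1, is a sequential form of the entropic sumset and Balog–Szemerédi–Gowers inequalities [18]. Its proof uses a cancellation in the style of dependence balance [19]. We also use a standard two-source extractor [20], the dictator test of [21], and Fourier decoding of unitaries as in [22], [12].

### B. Paper Organization

Section II gives the model and the results that we quote. Section III states and proves the main theorem. Section IV derives its consequences for the four classes, and Section V concludes.

## II. PRELIMINARIES

### A. Notation

Logarithms are to base 2. We write $[N]=\{1,\dots,N\}$, $A^i=(A_1,\dots,A_i)$ and $A_E=(A_j)_{j\in E}$. Subsets of $[N]$ are identified with vectors in $\mathbb F_2^N$. For matrices, $\tau$ is the normalized trace and $\|U\|^2=\tau(U^*U)$. Standard basis vectors are written $\mathbf 1_t$, and $|\cdot|$ is the Euclidean norm of a vector. All constants implied by $O(\cdot)$ are absolute.

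### B. Multiple-Access Relay Channel

A MARC is a memoryless channel $p(y_R,y_D|x_1,x_2,x_R)$ with finite alphabets. The two sources have independent uniform messages, and each knows only its own. The relay input $X_{R,t}$ is a function of $Y_R^{t-1}$. The destination decodes both messages from $Y_D^n$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error, and $C_\Sigma$ is the largest value of $R_1+R_2$ in it.

### C. Special Classes of Multiple-Access Relay Channel

1) *Degraded:* $(X_1,X_2)\to(X_R,Y_R)\to Y_D$ is a Markov chain.

2) *Reversely degraded:* $(X_1,X_2)\to(X_R,Y_D)\to Y_R$ is a Markov chain.

3) *Semi-deterministic:* $Y_R$ is a function of $(X_1,X_2,X_R)$.

4) *Orthogonal components:* $X_j=(X_{Rj},X_{Dj})$ for $j=1,2$, and the channel law is $p(y_R|x_{R1},x_{R2},x_R)\,p(y_D|x_{D1},x_{D2},x_R)$.

A MARC is *deterministic* if both outputs are functions of the inputs. A deterministic MARC with $Y_R=Y_D$ belongs to classes 1, 2 and 3.

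### D. An Undecidable Problem on Games

A *game* consists of a finite set of questions, a rational distribution $\mu$ on pairs $e=(e_1,e_2)$ of questions, an answer set $\mathbb F_2^d$, and sets $\mathcal D_e\subseteq\mathbb F_2^{2d}$ of accepted answer pairs $\gamma=(\gamma_1,\gamma_2)$. We discard questions and pairs of probability zero.

A *measurement* is a finite family of positive semidefinite matrices with sum $I$. It is *projective* if its members are projections. A *strategy* assigns to each question $x$ a projective measurement $(\Pi^x_a)_{a\in\mathbb F_2^d}$, all on the same finite-dimensional space. Its *value* is

$$\mathbb E_{e\sim\mu}\sum_{\gamma\in\mathcal D_e}\tau\big(\Pi^{e_1}_{\gamma_1}\Pi^{e_2}_{\gamma_2}\big).$$

We use the following part of [13, Theorems 1.1 and 2.31], with answers padded to a common length.

**Fact 1.** From a Turing machine $\mathsf M$ one can compute a game with these properties.

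- If $\mathsf M$ halts, there are a finite set $\Omega$ and representations $\rho_x$ of $\mathbb F_2^d$ by signed permutation matrices on $\mathbb C^\Omega$ such that $\rho_{e_1}$ and $\rho_{e_2}$ commute for every $e$, and the strategy $\Pi^x_a=\mathbb E_\beta(-1)^{a\cdot\beta}\rho_x(\beta)$ has value 1.
- If $\mathsf M$ does not halt, every strategy has value at most $1/2$.

### E. Two Stability Results

**Fact 2** (Blum, Luby and Rubinfeld [23]). If $f:\mathbb F_2^m\to\mathbb F_2^{m'}$ violates $f(r)+f(r')=f(r+r')$ on at most a fraction $\theta$ of pairs, then it differs from some linear map on a fraction $O(\theta)$ of points.

**Fact 3** (de la Salle [24, Theorem 1.2]). If a measurement $(S_a)$ has $\sum_a\|S_a\|^2>1-\theta$, then some projective measurement $(\Pi_a)$ on the same space has $\sum_a\|S_a-\Pi_a\|^2<9\theta$.

We also use the minimum distance of the Reed–Muller code: a nonzero function of degree at most 2 on $\mathbb F_2^m$ is nonzero on at least a quarter of the points.

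## III. MAIN THEOREM

**Theorem.** There are an absolute integer $q\ge2$ and an algorithm with the following property. Given a Turing machine $\mathsf M$ and an integer $k_0\ge1$, the algorithm outputs an integer $k\ge k_0$ and two deterministic two-source MARCs. The first, $W_=$, has $Y_R=Y_D$. The second, $W_\perp$, has orthogonal components. For both channels:

(a) if $\mathsf M$ halts, zero-error codes approach the rate pair $(qk,qk)$, so $C_\Sigma\ge 2qk$;

(b) if $\mathsf M$ does not halt, $C_\Sigma\le 2(q-1)k$.

We give the construction for every $q\ge32$ and fix $q$ at the end. No implied constant depends on $q$.

### A. Construction of the Channels

Start from the game of Fact 1.

*Ports.* Let $\mathcal G$ be the set of formal symbols $u(e,\nu,\alpha)$, $v(x,\beta)$ and $w(e,\alpha)$, where $\nu\in\{1,2\}$, $\alpha\in\mathbb F_2^{2d}$ and $\beta\in\mathbb F_2^d$. We call them *ports*. Put $\beta^{(1)}=(\beta,0)$ and $\beta^{(2)}=(0,\beta)$. A *triangle* is a triple

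$$(u,v,w)=\big(u(e,\nu,\alpha),\ v(e_\nu,\beta),\ w(e,\alpha+\beta^{(\nu)})\big).$$

In a *random triangle*, $e\sim\mu$ and $\nu,\alpha,\beta$ are independent and uniform.

*Bundles.* Choose a finite set $\mathcal B$ of at least $k_0$ *bundles* and assign to each bundle $b$ a port $g(b)$. We require that, for uniform $b$, the port $g(b)$ be distributed as a uniformly chosen member of a random triangle. This is possible because $\mu$ is rational.

*Records and wires.* A *name* is a string of $L=q+4\lceil\log|\mathcal G|\rceil+1$ bits. A *record* is a tuple $(\zeta,(\zeta_g,s_g)_{g\in\mathcal G})$ of names $\zeta,\zeta_g$ and signs $s_g=\pm1$. Number the pairs (bundle, record) from 1 to $m/2$; this defines $m$. If $(b,\mathsf r)$ has number $\kappa$, put

$$\Phi_{b,\mathsf r}(r)=r_1r_2+\dots+r_{2\kappa-1}r_{2\kappa},\qquad r\in\mathbb F_2^m.$$

The associated alternating bilinear form has rank $2\kappa$. Hence no affine bijection of $\mathbb F_2^m$ turns one of these functions into another.

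A *wire* is a pair $(b,r)$ of a bundle and a *position* $r\in\mathbb F_2^m$. There are $k=|\mathcal B|2^m$ wires. Note that $q\le L\le m$.

*Labels.* A *label* is an element of $\mathbb F_2^5$. Assign the first 32 primes $p_\lambda\le131$ to the 32 labels. Let $V_\lambda$ be the smallest vector space over $\mathbb F_{p_\lambda}$ with at least $2^q$ elements, so $|V_\lambda|\le2^{q+8}$. Fix injections $\iota_\lambda:\{0,1\}^q\to V_\lambda$.

One channel use is defined as follows.

1) *Source inputs.* These are $X_1=(P,Q)$ and $X_2=(P',Q')$. Each of $P,Q,P',Q'$ consists of $q$ bits for every wire.

2) *Relay input.* For each port $g$, it contains a sign $s_g$ and a record $\mathsf c_g=(\zeta_g,(\zeta_{g,h},s_{g,h})_{h\in\mathcal G})$, called a *claim*. For each bundle, it contains an affine function $f'_b:\mathbb F_2^m\to\mathbb F_2$. For each wire, it contains $z'_{b,r}\in\mathbb F_2^3$ and a *prediction* in the disjoint union of the $V_\lambda$.

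3) *Seed.* Regard $P,P'$ as elements of $\mathbb F_{2^{qk}}$, written in a basis over $\mathbb F_2$. The *seed* $Z$ consists of the first $5k$ bits of $PP'$. From disjoint parts of $Z$, read a triple $z_{b,r}\in\mathbb F_2^3$ for each wire, an affine function $f_b$ for each bundle, and a name $\zeta$. The *record of this use* is $\mathsf r=(\zeta,(\zeta_g,s_g)_g)$.

4) *Labels.* The write label and the read label of wire $(b,r)$ are
$$\lambda=\big(z_{b,r},\,f_b(r),\,\Phi_{b,\mathsf r}(r)\big),\qquad \lambda'=\big(z'_{b,r},\,f'_b(r),\,\Phi_{b,\mathsf c_{g(b)}}(r)\big).$$

5) *Write output.* $Y^{\rm w}$ consists of $Z$ and the sum $\iota_\lambda(P_{b,r})+\iota_\lambda(P'_{b,r})$ on every wire.

6) *Read output.* The use *succeeds* if on every wire the prediction equals $\iota_{\lambda'}(Q_{b,r})+\iota_{\lambda'}(Q'_{b,r})$, and the two tests below hold. Then $Y^{\rm r}=(Q,Q')$. Otherwise the use *fails* and $Y^{\rm r}$ is an erasure symbol.

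The tests involve only the relay input.

- **(T1)** For every triangle, $\zeta_{v,u}=\zeta_w$ and $s_vs_{v,u}=s_w$.
- **(T2)** For every $e$, there are a subspace $K\subseteq\mathbb F_2^{2d}$ and a vector $\gamma_0$ with $\gamma_0+K^\perp\subseteq\mathcal D_e$ such that, for all $\alpha$ and all $c\in K$,
$$\zeta_{w(e,\alpha+c)}=\zeta_{w(e,\alpha)},\qquad s_{w(e,\alpha+c)}=(-1)^{c\cdot\gamma_0}s_{w(e,\alpha)}.$$

The two channels are

$$W_\perp:\ Y_R=Y^{\rm w},\ \ Y_D=Y^{\rm r};\qquad\qquad W_=:\ Y_R=Y_D=(Y^{\rm w},Y^{\rm r}).$$

Their tables are computable from the game. Every code for $W_\perp$ is also a code for $W_=$. It therefore suffices to prove (a) for $W_\perp$ and (b) for $W_=$.

### B. Proof of Part (a)

Take the representations of Fact 1 and put $\rho_e(\alpha_1,\alpha_2)=\rho_{e_1}(\alpha_1)\rho_{e_2}(\alpha_2)$. This is a representation of $\mathbb F_2^{2d}$. Table I assigns a matrix $\rho(g)$ and a delay to each port. Every triangle satisfies $\rho(u)\rho(v)=\rho(w)$.

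TABLE I: Matrices and Delays

| Port $g$ | $u(e,\nu,\alpha)$ | $v(x,\beta)$ | $w(e,\alpha)$ |
|---|---|---|---|
| Matrix $\rho(g)$ | $\rho_e(\alpha)$ | $\rho_x(\beta)$ | $\rho_e(\alpha)$ |
| Delay $d_g$ | 1 | 1 | 2 |

Write $\rho(g)\mathbf 1_\omega=s(g,\omega)\mathbf 1_{g\omega}$. We use blocks $j=0,\dots,B+3$, each with channel uses $(j,\omega)$, $\omega\in\Omega$. For $j\ge2$, the *$g$-partner* of $(j,\omega)$ is $(j-d_g,g\omega)$. Inputs not specified below are fixed arbitrarily.

1) *Source terminals.* In blocks $2,\dots,B+1$, the symbols $P,P'$ are uncoded message bits. In blocks $j\ge2$, the symbols $Q,Q'$ on wire $(b,r)$ repeat the symbols $P,P'$ sent on that wire in the $g(b)$-partner.

2) *Relay terminal.* In blocks $j\ge2$, the relay sets $s_g=s(g,\omega)$ and lets $\mathsf c_g$ be the record of the $g$-partner. On bundle $b$, it copies the affine function and the triples of the $g(b)$-partner, and it predicts the sums that it observed there.

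3) *Sink terminal.* The destination reads the message bits from $Y^{\rm r}$.

*Error analysis.* Let $j\ge3$. Each read label equals the write label of the same wire in the partner, so all predictions are correct. Test (T1) holds because $\rho(u)\rho(v)=\rho(w)$ and $d_u+d_v=d_w$.

For (T2), let $K=\{c:\rho_e(c)\mathbf 1_\omega=\pm\mathbf 1_\omega\}$. On $K$ the sign is a character $(-1)^{c\cdot\gamma_0}$, which gives the two identities. For $\gamma\in\gamma_0+K^\perp$, the projection

$$\Pi^{e_1}_{\gamma_1}\Pi^{e_2}_{\gamma_2}=\mathbb E_\alpha(-1)^{\gamma\cdot\alpha}\rho_e(\alpha)$$

has diagonal entry $|K|2^{-2d}>0$ at $\omega$. Its trace is thus positive. Since the strategy has value 1, $\gamma\in\mathcal D_e$.

All uses with $j\ge3$ therefore succeed. Each map $\omega\mapsto g\omega$ is a bijection, so every message bit is delivered. Both rates equal $qkB/(B+4)$, and letting $B\to\infty$ proves (a). ∎

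### C. Two Lemmas

Let $G_0,\dots,G_N$ be finite abelian groups. A *word* is a random element $A=(A_0,A_1,\dots,A_N)$ of their product. The past $A^{i-1}$ does not include $A_0$.

**Lemma 1.** Let $C,D$ be words such that $C_i+D_i$ is a function of $(C_0+D_0,C^{i-1},D^{i-1})$ for every $i\in[N]$. Put

$$\delta=2\log|G_0|-H(C_0)-H(D_0)+3I(C;D).$$

Then, for every integer $a\ge1$,

$$\sum_{i=1}^N H(aC_i\mid aC_0,C^{i-1})\le5a\delta. \tag{1}$$

*Proof.* For words $A,B$, define

$$\Delta(aA+B)=\sum_{i=1}^NH(aA_i+B_i\mid aA_0+B_0,A^{i-1},B^{i-1}).$$

Define $\Delta(aA+B+C)$ in the same way, conditioning on the pasts of all three words. We first show that any jointly distributed words $A,B,C,D$ and any $a\ge0$ satisfy

$$\Delta(aA+B+C)\le\Delta(aA+B)+\Delta(B+C)+I(A;C\mid aA_0+B_0+C_0), \tag{2}$$

$$\begin{aligned}\Delta((a+1)A+B)\le{}&\Delta(aA+B+C)+\Delta(C+D)+\Delta(A+D)\\&+2\log|G_0|-H(C_0,D_0\mid A,B).\end{aligned} \tag{3}$$

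For (2), put $U=aA+B+C$, $R_i=(U_i,C_i,A_i)$ and $\mathcal F_i=(U_0,R^i)$. Note that $\mathcal F_i$ is equivalent to $(U_0,A^i,B^i,C^i)$. We have

$$I(A;R^N\mid U_0)\le I(A;C\mid U_0)+H(R^N\mid C,U_0).$$

Let $\theta=\sum_iH(A_i\mid\mathcal F_{i-1},U_i,C_i)$. By the chain rule, the left side is at least

$$\sum_iI(A;U_i\mid\mathcal F_{i-1})+\theta\ \ge\ \Delta(aA+B+C)-\Delta(B+C)+\theta.$$

The chain rule also gives $H(R^N\mid C,U_0)\le\Delta(aA+B)+\theta$. Cancelling $\theta$ proves (2).

For (3), put instead $U=(a+1)A+B$, $V=(C+D,A+D)$ and $\theta=\sum_iH(A_i\mid U_0,A^{i-1},B^{i-1},U_i)$. Then

$$\Delta((a+1)A+B)+\theta=H(A^N,B^N\mid U_0)\le I(A,B;V_0)+H(A^N,B^N,V^N\mid U_0,V_0).$$

The first term on the right is at most $2\log|G_0|-H(C_0,D_0\mid A,B)$. Expand the second term by revealing, at step $i$, first $(U_i,V_i)$ and then $A_i$. The earlier steps determine the pasts of all four words. In each coordinate, $(U,V)$ is equivalent to $(aA+B+C,\,C+D,\,A+D)$. So the terms for $(U_i,V_i)$ sum to at most the three $\Delta$'s on the right of (3). The terms for $A_i$ sum to at most $\theta$. This proves (3).

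Now let $C,D$ be the given words. Extend them to a Markov chain $A\to D\to C\to B$ in which $(A,D)$ and $(C,B)$ both have the law of $(C,D)$. By hypothesis,

$$\Delta(0A+B+C)=\Delta(C+D)=\Delta(A+D)=0.$$

Also $I(A,B;C,D)\le2I(C;D)$, so $H(C_0,D_0\mid A,B)\ge H(C_0)+H(D_0)-3I(C;D)$. Hence (3) with $a=0$ gives $\Delta(A+B)\le\delta$.

Condition on the value of $(C,D)$, which makes $A$ and $B$ independent. Let $\Delta_a$ be the mean of $\Delta(aA+B)$ over these conditional laws. Then

$$\Delta_1\le\delta,\qquad 2\log|G_0|-H(A_0\mid C,D)-H(B_0\mid C,D)\le\delta.$$

Under each conditional law, apply (2) and (3) with fresh independent copies $\tilde A,\tilde B$ of $A,B$ as the third and fourth words. For $T=aA_0+B_0+\tilde A_0$, independence gives

$$I(A;\tilde A\mid T)\le I(A;T\mid\tilde A)\le\log|G_0|-H(B_0).$$

Averaging yields $\Delta_{a+1}\le\Delta_a+3\Delta_1+2\delta$, so $\Delta_a\le(5a-4)\delta$.

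Conditioning each term of $\Delta_a$ on the whole of $B$, and using conditional independence, gives

$$\sum_iH(aA_i\mid aA_0,A^{i-1},C,D)\le\Delta_a.$$

By the chain rule, removing $(C,D)$ from the conditioning adds at most $I(A;C,D)=I(C;D)\le\delta$. Since $A$ has the law of $C$, (1) follows. ∎

For unitary matrices $(U_g)_{g\in\mathcal G}$ of a common size, put

$$\hat U_e(\gamma)=\mathbb E_\alpha(-1)^{\gamma\cdot\alpha}U_{w(e,\alpha)},\qquad \hat U_x(a)=\mathbb E_\beta(-1)^{a\cdot\beta}U_{v(x,\beta)}.$$

**Lemma 2.** Let $\theta\le1$. Suppose that, for a random triangle and for $e\sim\mu$,

$$\mathbb E\|U_uU_v-U_w\|^2\le\theta,\qquad \mathbb E_e\sum_{\gamma\notin\mathcal D_e}\|\hat U_e(\gamma)\|^2\le\theta. \tag{4}$$

Then the game has a strategy of value $1-O(\theta^{1/4})$.

*Proof.* By Parseval's identity, $S^x_a=\hat U_x(a)^*\hat U_x(a)$ is a measurement. Let $\Pi^x$ be a projective measurement minimizing $\sum_a\|S^x_a-\Pi^x_a\|^2$.

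Fix $e,\nu$ and put $x=e_\nu$. Let $\theta_{e,\nu}$ be the conditional mean of $\|U_uU_v-U_w\|^2$. Define the measurement $T_a=\sum_{\gamma:\gamma_\nu=a}\hat U_e(\gamma)^*\hat U_e(\gamma)$ and the matrices

$$M_\alpha=\mathbb E_\beta\,U_{w(e,\alpha+\beta^{(\nu)})}U_{v(x,\beta)}^*.$$

The Fourier coefficient of $M$ at $\gamma$ is $\hat U_e(\gamma)\hat U_x(\gamma_\nu)^*$. Therefore

$$\sum_a\tau(T_aS^x_a)=\mathbb E_\alpha\|M_\alpha\|^2\ge2\,\mathbb E_\alpha\operatorname{Re}\tau\big(U_{u(e,\nu,\alpha)}^*M_\alpha\big)-1=1-\theta_{e,\nu}.$$

Since $\sum_a\|T_a\|^2\le1$, it follows that $\sum_a\|S^x_a\|^2\ge1-2\theta_{e,\nu}$. Fact 3 and the Cauchy–Schwarz inequality now give

$$\sum_\gamma\|\hat U_e(\gamma)(I-\Pi^x_{\gamma_\nu})\|^2=1-\sum_a\tau(T_a\Pi^x_a)\le\theta_{e,\nu}+\sqrt{18\theta_{e,\nu}}.$$

Use this for both values of $\nu$, together with $I-\Pi\Pi'=(I-\Pi')+(I-\Pi)\Pi'$. We obtain

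$$\mathbb E_e\sum_\gamma\big\|\hat U_e(\gamma)\big(I-\Pi^{e_1}_{\gamma_1}\Pi^{e_2}_{\gamma_2}\big)\big\|^2=O(\sqrt\theta).$$

Each $\hat U_e(\gamma)$ is a contraction, so $\tau(\Pi\Pi')=\|\Pi\Pi'\|^2\ge\|\hat U_e(\gamma)\Pi\Pi'\|^2$ for projections $\Pi,\Pi'$. By the triangle inequality and (4), the square root of the value is at least $\sqrt{1-\theta}-O(\theta^{1/4})$. ∎

### D. Proof of Part (b)

Suppose that $W_=$ has $C_\Sigma>2(q-1)k$. By Fano's inequality, some code of some length $n$ has

$$H(Y^n)\ge2(q-1)N,\qquad N=kn, \tag{5}$$

where $Y_t$ is the common output. From this code we construct a strategy of value greater than $1/2$.

Number the $N$ wires $(t,b,r)$ of all uses in order of time. From now on, $X=(P,Q)$ and $X'=(P',Q')$ denote the entire source codewords, which are independent. A subscript $i$ or $j$ selects a wire, and a subscript $[t]$ selects a use. Put $\epsilon=q^{-1/3}$ and $\eta=\sqrt\epsilon$.

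*Step 1: The inputs have almost full entropy.* Given $Y^{t-1}$, the relay input is fixed. Then $Y^{\rm w}_t$ takes at most $2^{(q+13)k}$ values. On success, $Q_{[t]}$ and $Q'_{[t]}$ determine each other through the predictions. Hence

$$H(Y_t\mid Y^{t-1})\le(q+14)k+qk\Pr[\text{use }t\text{ succeeds}].$$

By (5), the expected fraction of failed uses is at most $16/q$.

Let $\Lambda_0$ list the failed uses and both source inputs in them, so that $H(\Lambda_0)=O(N)$. From $(\Lambda_0,P,X')$ one can compute $Q_{[t]}$ and $Y_t$ successively in $t$. Therefore $H(Q\mid P)=H(Q\mid P,X')=O(N)$, and likewise $H(Q'\mid P')=O(N)$. Moreover,

$$H(Y^n)\le H(X)+H(X'),\qquad H(Y^n)\le H(\Lambda_0)+H(Q)+(q+13)N.$$

Each of $P,P',Q$ has $qN$ bits, so (5) gives

$$H(P),\ H(P'),\ H(Q)\ \ge\ qN-O(N). \tag{6}$$

*Step 2: The seeds are almost uniform.* Let $J_t$ indicate that use $t$ fails, and put $\mathcal E_t=(X,P'_{[<t]},J^{t-1})$. This determines $Y^{t-1}$ and the relay input at time $t$. We claim that the law of $Z_t$ given $\mathcal E_t$ is within $O(\epsilon)$ of uniform in total variation, on average over $t$ and $\mathcal E_t$.

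First omit $J^{t-1}$. Put $R=qk$. Let $\mu_1$ be the law of $P_{[t]}$, and let $\mu_2$ be the law of $P'_{[t]}$ given $P'_{[<t]}$. A law on $R$ bits with entropy $H$ has mass at most $4(R-H+1)/R$ on atoms heavier than $2^{-3R/4}$. By (6), deleting these atoms from $\mu_1$ and $\mu_2$ removes mass $O(1/q)$ on average. After the deletion, Parseval's identity gives, for every nontrivial additive character $\psi$ of the field,

$$\sum_a\mu_1(a)\Big|\sum_b\mu_2(b)\psi(ab)\Big|^2\le2^{-3R/4}\,2^R\sum_b\mu_2(b)^2\le2^{-R/2}.$$

There are fewer than $2^{5k}$ nontrivial characters of the seed. By Cauchy–Schwarz, the remaining mass contributes at most $2^{(5k-R/2)/2}=O(1/q)$ to the distance.

To restore $J^{t-1}$, note that

$$\sum_tI(Z_t;J^{t-1}\mid X,P'_{[<t]})\le I(P';J^n\mid X)\le H(J^n)=O\Big(\frac{n\log q}{q}\Big).$$

Pinsker's inequality proves the claim.

Using fresh randomness for each $t$, generate $\tilde Z_t$ from $(\mathcal E_t,Z_t)$ by maximal coupling with the uniform law. The variables $\tilde Z^{t-1}$ depend only on $\mathcal E_t$ and the earlier fresh randomness. Thus

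$$\tilde Z_t\text{ is uniform and independent of }(\mathcal E_t,\tilde Z^{t-1}). \tag{7}$$

In particular, $\tilde Z^n$ is uniform and independent of $X$. Call a use *bad* if it fails or if $\tilde Z_t\ne Z_t$. The expected fraction of bad uses is $O(\epsilon)$.

For the rest of the proof, the name of use $t$, its record $\mathsf r_t$ and its write labels $\lambda_j$ are computed from $\tilde Z_t$ and the actual relay input. The claims $\mathsf c_{t,g}$, the signs $s_{t,g}$ and the read labels $\lambda'_i$ are the actual ones.

*Step 3: A read depends only on writes with the same label.* Let $\Lambda$ consist of $\tilde Z^n$, all labels, the set of bad uses, and both source inputs in the bad uses. Then $H(\Lambda)=O(\epsilon qN)$.

Condition on a value of $\Lambda$. Put $G_0=\prod_jV_{\lambda_j}$ and $G_i=V_{\lambda'_i}$. Define a word $C$ by

$$C_0=(\iota_{\lambda_j}(P_j))_{j\in[N]},\qquad C_i=\iota_{\lambda'_i}(Q_i),$$

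and define $D$ in the same way from $X'$.

These words satisfy the hypothesis of Lemma 1. If wire $i$ is in a bad use, then $C_i+D_i$ is fixed by $\Lambda$. Otherwise it equals the relay's prediction, a function of the outputs of earlier uses. Those outputs can be computed successively from $\Lambda$, $C_0+D_0$, $C^{i-1}$ and $D^{i-1}$.

Since $I(X;X'\mid\Lambda)\le H(\Lambda)$, (6) shows that the mean of $\delta$ is at most

$$2(q+8)N-H(P)-H(P')+5H(\Lambda)=O(\epsilon qN).$$

For $\varphi:\mathbb F_2^5\to\mathbb F_2$, write $\varphi(\boldsymbol\lambda)=(\varphi(\lambda_j))_{j\in[N]}$, also regarded as a subset of $[N]$. Let $a$ be the product of the primes $p_\lambda$ with $\varphi(\lambda)=0$. It is bounded by an absolute constant. Multiplication by $a$ annihilates $V_\lambda$ when $\varphi(\lambda)=0$ and is bijective on it otherwise. Lemma 1 therefore gives

$$\mathbb E_{l}\sum_{i:\,\varphi(\lambda'_i)=1}H\big(Q_i\mid P_{\varphi(\boldsymbol\lambda)},Q^{i-1},\Lambda=l\big)=O(\epsilon qN), \tag{8}$$

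where $l$ has the law of $\Lambda$.

For each fixed $E\subseteq[N]$, let $\ell_i(E)=-\log p(Q_i\mid P_E,Q^{i-1})$, where $p$ is computed from the unconditional law of $X$. Put $h_i(E)=1$ if $\ell_i(E)\le\eta q$, and $h_i(E)=0$ otherwise. The function $h_i:\mathbb F_2^N\to\mathbb F_2$ is determined by $X$ and $i$.

Given $\Lambda=l$, the mean of $\ell_i(\varphi(\boldsymbol\lambda))$ is the entropy in (8) plus a conditional divergence. By the chain rule, these divergences sum to at most the divergence of $p_{X|\Lambda=l}$ from $p_X$. Its mean is $I(X;\Lambda)\le H(\Lambda)$.

From now on, let $i$ be uniform on $[N]$ and independent of everything else. Write $U\approx V$ when $\Pr[U\ne V]=O(\eta)$. Markov's inequality gives

$$\Pr\big[\varphi(\lambda'_i)=1,\ h_i(\varphi(\boldsymbol\lambda))=0\big]=O(\epsilon/\eta)=O(\eta). \tag{9}$$

In the other direction, any random sets $E_1,E_2$ chosen without reference to $i$ satisfy

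$$\Pr\big[h_i(E_1)=1\text{ or }h_i(E_2)=1\big]\le\frac{\mathbb E|E_1\cup E_2|}{N}+O(\eta). \tag{10}$$

To see this, describe $Q$ as follows. Using $4N$ bits, give the two sets and all values $h_j(E_1),h_j(E_2)$. Next give $P_{E_1\cup E_2}$, and then the symbols $Q_j$ in order. If $h_j(E_1)=1$ or $h_j(E_2)=1$, then $Q_j$ lies in a known list of at most $2^{\eta q}$ values. Otherwise it costs $q$ bits. Comparing the expected total with (6) proves (10).

Let $E=\varphi(\boldsymbol\lambda)$. By (10),

$$\Pr[h_i(E)=1]+\Pr[h_i(E^c)=1]\le1+O(\eta).$$

Applying (9) to $1+\varphi$ then gives $\Pr[h_i(E)=1]\le\Pr[\varphi(\lambda'_i)=1]+O(\eta)$. Together with (9) for $\varphi$, this yields

$$h_i(\varphi(\boldsymbol\lambda))\approx\varphi(\lambda'_i)\qquad\text{for every }\varphi. \tag{11}$$

*Step 4: Each read is attached to one write.* Let $z^1,z^2,z^3\in\mathbb F_2^N$ collect the first three bits of the write labels. They are jointly uniform and independent of $X$. By (11),

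$$h_i(z^1)+h_i(z^2)\approx h_i(z^1+z^2).$$

Fact 2 gives linear functions $\chi_i$, determined by $(X,i)$, such that

$$h_i(z)\approx\chi_i(z)\quad\text{whenever $z$ is uniform and independent of }(X,i). \tag{12}$$

Suppose that $\varphi$ ignores the third bit. Then $z^3+\varphi(\boldsymbol\lambda)$ is uniform and independent of $X$. Indeed, by (7), the third bits in use $t$ are uniform given $\mathcal E_t$, $\tilde Z^{t-1}$ and the rest of $\tilde Z_t$. These variables determine $X$, all earlier write labels, and the values $\varphi(\lambda_j)$ in use $t$. Hence (11) and (12) give

$$\chi_i(\varphi(\boldsymbol\lambda))\approx h_i(z^3+\varphi(\boldsymbol\lambda))+h_i(z^3)\approx\varphi(\lambda'_i). \tag{13}$$

Taking $\varphi=1$ shows that $\chi_i=0$ with probability $O(\eta)$. Taking the first bit, the second bit and their product shows that

$$\chi_i(z^1z^2)\approx\chi_i(z^1)\chi_i(z^2),$$

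where $z^1z^2$ is the coordinatewise product. If $\chi_i$ involves at least two coordinates, the difference of the two sides is a nonzero bilinear form. It is then nonzero with probability at least $1/4$. So, except with probability $O(\eta)$, we have $\chi_i(z)=z_{\pi(i)}$ for a single index $\pi(i)$. In the exceptional cases set $\pi(i)=1$.

The map $\pi$ is determined by $X$. Let $E_0$ be its image, and put $E_1=z^1$ and $E_2=z^1+E_0$. By (12), $h_i(E_1)+h_i(E_2)\approx1$. Also $\mathbb E|E_1\cup E_2|=(N+\mathbb E|E_0|)/2$. Thus (10) gives $N-\mathbb E|E_0|=O(\eta N)$.

Change $\pi$ at $N-|E_0|$ points to make it a permutation of $[N]$, still determined by $X$. By (13),

$$\lambda'_i\text{ and }\lambda_{\pi(i)}\text{ agree in their last two bits, except with probability }O(\eta). \tag{14}$$

*Step 5: Bundles stay together.* In this step, a bundle means a pair $(t,b)$ with its $2^m$ wires. Choose $(t,b)$ and positions $r_1,r_2,r_3$ uniformly, and put $r_4=r_1+r_2+r_3$. The four positions are distinct except with probability at most $3\cdot2^{-m}=O(\eta)$.

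The fourth bits of the read labels at $(t,b,r_1),\dots,(t,b,r_4)$ sum to zero. By (14), the same holds for the write labels at their images under $\pi$, except with probability $O(\eta)$.

Given $X$, the affine functions in the write labels are independent and uniform. At four distinct wires, the sum of their values is a uniform bit unless the wires lie in one bundle and their positions sum to zero. So the four images have this last property except with probability $O(\eta)$.

Let $\theta$ be the probability that the property fails given $(X,t,b)$, so that $\mathbb E\theta=O(\eta)$. Fix a value of $r_1$ for which the failure probability is at most $\theta$. Then a fraction at least $1-\theta$ of the wires of $(t,b)$ are mapped into the bundle of $\pi(t,b,r_1)$. If $\operatorname{pos}(r)$ is the position of $\pi(t,b,r)$, then Fact 2 applies with parameter $\theta$ to

$$r\mapsto\operatorname{pos}(r_1+r)+\operatorname{pos}(r_1).$$

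Call $(t,b)$ *regular* if there are a target bundle $(t',b')$ and an affine map $T$ with $\pi(t,b,r)=(t',b',T(r))$ for more than $7/8$ of the positions. By Markov's inequality, $(t,b)$ is regular except with probability $O(\eta)$. Since $\pi$ is injective, $T$ is then a bijection, and distinct regular bundles have distinct targets.

By (14) and Markov's inequality, the fifth bits agree on at least $7/8$ of the wires of $(t,b)$, except with probability $O(\eta)$. When this holds for a regular bundle, the functions

$$\Phi_{b,\mathsf c_{t,g(b)}}\qquad\text{and}\qquad\Phi_{b',\mathsf r_{t'}}\circ T$$

agree on more than $3/4$ of the positions. Both have degree at most 2, so they are equal. Hence $b'=b$ and $\mathsf c_{t,g(b)}=\mathsf r_{t'}$.

For each $b$, the regular bundles $(t,b)$ with target of the form $(t',b)$ define an injective partial map $t\mapsto t'$. Extend it to a permutation $\sigma_b$ of $[n]$ determined by $X$. For each port $g$, choose among the $b$ with $g(b)=g$ one that minimizes $\Pr[\mathsf c_{t,g}\ne\mathsf r_{\sigma_b(t)}]$, and put $\sigma_g=\sigma_b$. By the choice of $\mathcal B$,

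$$\mathsf c_{t,g}\approx\mathsf r_{\sigma_g(t)} \tag{15}$$

when $t$ is uniform and $g$ is any one of the three members of a random triangle.

*Step 6: The code gives a strategy.* Define random signed permutation matrices on $\mathbb C^n$ by

$$U_g\mathbf 1_t=s_{t,g}\mathbf 1_{\sigma_g(t)}.$$

Call $t$ *clean* if use $t$ succeeds and distinct uses in the set $\{\sigma_g(t),\sigma_h\sigma_g(t):g,h\in\mathcal G\}$ have distinct names. This set has at most $2|\mathcal G|^2$ elements and is determined by $(X,t)$. The names are independent of $X$, so a collision has probability at most $2|\mathcal G|^42^{-L}\le2^{-q}$. Thus $t$ is clean except with probability $O(\eta)$.

Take a random triangle and put $t'=\sigma_v(t)$. Since $\sigma_v$ is a permutation, $t'$ is uniform given the triangle and the entire run of the code. So, except with probability $O(\eta)$, $t$ is clean and equality holds in (15) at $(t,v)$, $(t,w)$ and $(t',u)$.

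In that event, (T1) says that $\sigma_u\sigma_v(t)$ and $\sigma_w(t)$ have the same name, and that $s_{t,v}s_{t',u}=s_{t,w}$. Since $t$ is clean, the two uses coincide, and $U_uU_v\mathbf 1_t=U_w\mathbf 1_t$. Therefore

$$\mathbb E\|U_uU_v-U_w\|^2=O(\eta). \tag{16}$$

Next let $\theta_{t,e}$ be the fraction of $\alpha$ for which equality fails in (15) at $(t,w(e,\alpha))$. Then $\mathbb E\theta_{t,e}=O(\eta)$. For clean $t$, take $K$ and $\gamma_0$ from (T2). If equality holds at both $\alpha$ and $\alpha+c$, where $c\in K$, then

$$U_{w(e,\alpha+c)}\mathbf 1_t=(-1)^{c\cdot\gamma_0}U_{w(e,\alpha)}\mathbf 1_t.$$

By Parseval's identity,

$$2\sum_{\gamma\notin\gamma_0+K^\perp}\big|\hat U_e(\gamma)\mathbf 1_t\big|^2=\mathbb E_{\alpha,\,c\in K}\big|U_{w(e,\alpha+c)}\mathbf 1_t-(-1)^{c\cdot\gamma_0}U_{w(e,\alpha)}\mathbf 1_t\big|^2\le8\theta_{t,e}.$$

We have $\gamma_0+K^\perp\subseteq\mathcal D_e$, and $\sum_\gamma|\hat U_e(\gamma)\mathbf 1_t|^2=1$ for every $t$, clean or not. Averaging over $t$ and $e$ gives

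$$\mathbb E\sum_{\gamma\notin\mathcal D_e}\|\hat U_e(\gamma)\|^2=O(\eta). \tag{17}$$

By (16) and (17), some realization of the matrices satisfies (4) with $\theta=O(\eta)=O(q^{-1/6})$. For large $q$, Lemma 2 gives a strategy of value $1-O(q^{-1/24})$.

The implied constant does not depend on the game, $k$, $n$ or $q$. Fix $q$ once and for all so that this value exceeds $1/2$. By Fact 1, $\mathsf M$ halts. This proves (b) and completes the proof of the theorem. ∎

## IV. THE RESULTS OF THE THEOREM

Let $\mathcal W$ be either the class of deterministic two-source MARCs with $Y_R=Y_D$ or the class of deterministic two-source MARCs with orthogonal components. Channels are given by their tables, with no bound on the alphabet sizes.

### A. Approximation of the Sum Capacity

**Corollary 1.** For any fixed $K\ge0$, no algorithm returns, for every channel in $\mathcal W$, a rational number $\hat C$ with

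$$|\hat C-C_\Sigma|\le\frac{C_\Sigma}{3q}+K.$$

*Proof.* Apply the theorem with $k_0>3K$. If $\mathsf M$ halts, then $\hat C\ge2qk-2k/3-K>2qk-k$. If not, then $\hat C\le2qk-4k/3+K<2qk-k$. Such an algorithm would decide the halting problem. ∎

For $Y_R=Y_D=y(X_1,X_2,X_R)$, this is best possible up to the value of the constant. Let $2^{C_1}$ be the largest number of values that $y(\cdot,x_2,x_R)$ takes for fixed $(x_2,x_R)$, and define $C_2$ symmetrically. Given one message and the past outputs, two of the three inputs are fixed. Hence

$$\max(C_1,C_2)\le C_\Sigma\le C_1+C_2,$$

and approximation within a factor of two is computable.

### B. Outer and Inner Bounds

**Corollary 2.**

1) Suppose that a procedure prints a finite or infinite list of rational upper bounds on $C_\Sigma$ for each channel in $\mathcal W$. Then, on some channel, every printed bound is positive and at least $\frac q{q-1}C_\Sigma$.

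2) Suppose that an algorithm returns a rational achievable sum rate for each channel in $\mathcal W$. Then, on some channel with $C_\Sigma>0$, that rate is at most $\frac{q-1}qC_\Sigma$.

*Proof.* In 1), a bound below $2qk$ certifies that $\mathsf M$ does not halt. The non-halting machines cannot be enumerated, so for one of them no such bound appears. In 2), if the rate exceeded $2(q-1)k$ for every halting machine, the algorithm would decide halting. ∎

### C. Capacity Regions of the Special Classes

By a *single-letter region with computable cardinality bounds* we mean a union, over joint distributions, of the rate pairs that satisfy a fixed finite list of non-strict rational linear inequalities in rates and joint entropies. The variables are the channel inputs, the outputs, and auxiliaries whose alphabet sizes are computable from the channel. Independence conditions, Markov conditions and time sharing can all be written in this form.

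**Corollary 3.** The capacity region of two-source MARCs with independent messages is not a single-letter region with computable cardinality bounds in any of the four classes of Section II-C. This remains true when the class is restricted to deterministic channels.

*Proof.* Each of the four classes contains one of the two classes $\mathcal W$. Suppose that such a description exists, and fix a rational $r>0$. Consider all joint distributions of the inputs and auxiliaries, together with all rate pairs in $[0,r]^2$ having $R_1+R_2=r$. This is a product of a simplex and a segment.

The largest violation of the inequalities is a computable continuous function on this set, so its minimum can be computed to any accuracy. By compactness, the minimum is positive exactly when $r>C_\Sigma$. We could therefore list all rationals above $C_\Sigma$, contrary to Corollary 2. ∎

The same proof excludes formulas over any computable number of channel uses. It also excludes them for the model with a common message, since setting $R_0=0$ gives the model studied here.

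In particular, the expressions (25), (27) and (29) of [9] are not in general the capacity regions of the degraded, reversely degraded and orthogonal MARC. No modification of them with computably bounded auxiliaries is correct either. For the semi-deterministic class, [9] assumes in addition that the sources know each other's messages. The sources then act as a single source, which is the setting of [3]. Our result shows that this assumption cannot simply be removed.

## V. CONCLUSION

None of the four classical relay capacity theorems extends to a computable formula for two sources with independent messages. The obstruction appears already in deterministic channels, including those in which the relay hears exactly what the destination hears, and it persists under a fixed relative error.

The theorem concerns a single algorithm for channels with arbitrary finite alphabets. We have not shown that an individual channel in these classes has a noncomputable capacity. Our constant $q$ is very large. For deterministic channels with $Y_R=Y_D$, the threshold for computable approximation is a factor greater than 1 and at most 2, and its value remains open.
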